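\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Critical Sampling Periods for Distributed Time-Varying Strongly Convex
Optimization with Asynchronous Objective Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
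\maketitle

\begin{abstract}
We study $N$ agents that track the minimizer of a time-varying objective. Each
observes only its own block of the gradient map, at its own prescribed times, at
most $\Delta$ apart. The Hessian has eigenvalues in $[\mu,L]$ and is
$\nu$-Lipschitz in time, and the minimizer has speed at most $\sigma$. For every
sampling schedule, we give a necessary and sufficient condition for tracking with
an error bound that is independent of the size of the constraint set. When it
holds, a block coordinate descent algorithm that suitably averages stored samples
tracks under any bounded delays. When it fails, no algorithm tracks, even on
unconstrained quadratic programs. We also define the asynchrony $\alpha$ of a
schedule. If $\nu\alpha<\mu$, then the minimax tracking error divided by $L$ tends
to $\sigma\alpha/(\mu-\nu\alpha)$ as $L\to\infty$. Round-robin sampling maximizes
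$\alpha$, which gives the critical period
$\sqrt{12}\,N\mu/(\nu\sqrt{N^2-1})$. Below it, every schedule permits tracking for
every $L$. Above it, round robin does not when $L$ is large.
\end{abstract}

\section{Introduction}

In time-varying optimization, an algorithm follows a moving minimizer using samples
of the objective~\cite{survey}. When the problem is divided among agents, their
computations, their communications, and their samples can all fall out of step.
The first two kinds of asynchrony have a classical theory~\cite{bt}, which includes
a necessary and sufficient condition for the convergence of linear
iterations~\cite{cm}. Much less is known about the third.

Behrendt, Bell, and Hale~\cite{bbh} introduced a model of asynchronous sampling for
quadratic programs (QPs), in which each agent works with its latest sample of its
own rows of the data. They observed that rows taken from different positive
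definite matrices can form a matrix with an indefinite symmetric part. They also
stated a cost bound for block coordinate descent (BCD) that allows any finite time
between samples, with constants that depend on the diameter of a compact constraint
set. On such a set every algorithm has bounded error, so the basic questions
remain. How unsynchronized can samples be and still determine the minimizer? How
much accuracy does asynchrony cost? Can another algorithm succeed where BCD fails?

We answer these questions for smooth, strongly convex objectives with product
constraints. Agent~$i$ samples block~$i$ of the gradient map on a prescribed
schedule with gaps at most $\Delta$. The Hessian has eigenvalues in $[\mu,L]$ and
drifts at rate at most $\nu$, and the minimizer moves with speed at most $\sigma$.
By \emph{tracking} we mean an error bound that is uniform over all such problems,
including unconstrained ones. Our contributions are the following.
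\begin{itemize}
\item We give a BCD algorithm in which each agent averages its stored samples, and
we bound its error under bounded computation and communication delays
(Theorem~\ref{thm:conv}).
\item For every schedule, periodic or not, we characterize when tracking is
possible. If any algorithm tracks, even a centralized one with unlimited
computation, then so does ours, with weights adapted to the schedule
(Theorem~\ref{thm:iff}).
\item For every schedule we define a number $\alpha$, its asynchrony. If
$\nu\alpha<\mu$, then the minimax tracking error is
\[
\frac{L\sigma\alpha}{\mu-\nu\alpha}+o(L)\qquad\text{as }L\to\infty,
\]
and our algorithm attains it in the limit of short delays. If $\nu\alpha>\mu$, then
the minimax error is infinite for all large $L$ (Theorem~\ref{thm:minimax}).
\item We prove that round robin maximizes $\alpha$ over all schedules. Hence, for
each $N\ge2$, the threshold on $\Delta$ for tracking on all schedules and for all
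$L$ is
\[
\Delta_N=\sqrt{12}\,\frac{N}{\sqrt{N^2-1}}\,\frac{\mu}{\nu}
\]
(Theorem~\ref{thm:worst}).
\item For each $L>\mu$ we find the threshold for tracking on all schedules and for
all $N$. It is reached with weights that each agent computes from the ages of its
own samples (Theorem~\ref{thm:fixedL}).
\end{itemize}

The closest work is~\cite{bbh}, whose sampling model we adopt. Our proofs do not
use its results. Rows sampled at different times generally form a non-symmetric
matrix, so the resulting update is not a gradient step on any function, and we
analyze fixed-point maps instead. The algorithms in~\cite{bh,blbh} allow
asynchronous computation and communication but use synchronously sampled
objectives. Bernstein and Dall'Anese~\cite{bd} track fixed points of inexact maps
whose error is uniformly bounded. A stale Hessian violates that hypothesis on
unbounded sets, because the error that it causes grows with the distance to the
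minimizer. Lin, Shames, and Ne\v{s}i\'c~\cite{lsn} prove regret upper bounds for
online coordinate descent. Madden, Becker, and Dall'Anese~\cite{mbd} prove a
tracking lower bound that comes from allowing one gradient evaluation per sample.
Our lower bounds allow unlimited computation. With that much computation,
synchronous samples give error at most $\sigma\Delta$, so both the factor $L$ and
the threshold are caused by asynchronous sampling.

Several of our tools have precedents. The lower bounds use indistinguishable pairs,
as in optimal recovery~\cite{mr}. The duality behind Lemma~\ref{lem:rules} is in
the spirit of the theorems on diagonal scalings in~\cite{bbp,mt}. Our local weights
are the adaptive weights of irregular sampling theory~\cite{gro}. Finally, the
search for the worst schedule leads to the problem of patrolling the facets of a
simplex. Georgiou, Kundu, and Pra{\l}at~\cite{gkp} solved that problem for acute
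triangles, and our extremal curve is a billiard orbit in the regular simplex found
by B\'edaride and Rao~\cite{br}. We prove its optimality in every dimension.

Section~\ref{sec:problem} defines the model and Section~\ref{sec:alg} the
algorithm. Section~\ref{sec:conv} contains the main results,
Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:concl} lists
what remains open. Longer proofs are in the Appendix.

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\R_+=[0,\infty)$, and
$s_+=\max\{s,0\}$, applied entrywise to vectors. Norms are Euclidean for vectors
and spectral for matrices. The $n\times n$ identity is $I_n$, the projection onto a
closed convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$, the length of an interval $J$
is $|J|$, and the Lipschitz constant of $h$ is $\Lip(h)$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Problem Statement}

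Fix $N\ge2$, block sizes $n_i\ge1$ with sum $n$, and constants $0<\mu\le L$,
$\nu\ge0$, $\sigma>0$, and $\Delta>0$.

\begin{problem}\label{prob}
Let $f:\R^n\times\R_+\to\R$ and $\X\subseteq\R^n$. With agent $i\in[N]$ controlling
the block $x_i\in\R^{n_i}$, keep $x(t)$ close to
$x^*(t)=\argmin_{x\in\X}f(x;t)$. \hfill$\Diamond$
\end{problem}

\begin{assumption}\label{as:set}
$\X=\X_1\times\dots\times\X_N$, where each $\X_i\subseteq\R^{n_i}$ is non-empty,
closed, and convex. \hfill$\lozenge$
\end{assumption}

\begin{assumption}\label{as:curv}
Each $f(\cdot;t)$ is twice continuously differentiable, and
$\mu I_n\preceq\nabla^2f(x;t)\preceq LI_n$ for all $x$ and $t$. \hfill$\lozenge$
\end{assumption}

\begin{assumption}\label{as:drift}
For all $x$, $s$, and $t$, we have
$\|\nabla^2f(x;t)-\nabla^2f(x;s)\|\le\nu|t-s|$ and
$\|x^*(t)-x^*(s)\|\le\sigma|t-s|$. \hfill$\lozenge$
\end{assumption}

An \emph{instance} is a pair $(f,\X)$ that satisfies
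Assumptions~\ref{as:set}--\ref{as:drift}. For the QP
$f(x;t)=\frac12x^TQ(t)x+r(t)^Tx$, the first half of Assumption~\ref{as:drift} asks
that $Q$ be Lipschitz, as in~\cite{bbh}. The second half is the usual bound on the
motion of the minimizer~\cite{survey,mbd}.

\begin{assumption}\label{as:sample}
Agent $i$ receives the function $\nabla_{x_i}f(\cdot;\theta)$ at each time $\theta$
in a set $\T^i\subset\R_+$. This set is locally finite and meets every closed
interval of length $\Delta$ in $\R_+$. \hfill$\lozenge$
\end{assumption}

For a QP, a sample consists of agent $i$'s rows of $Q(\theta)$ and $r(\theta)$,
which are the data used by the update law in~\cite{bbh}. We call
$\T=(\T^1,\dots,\T^N)$ the \emph{schedule}. It is fixed in advance and is not under
the agents' control. A \emph{gap} of agent $i$ is the interval between two
consecutive points of $\T^i$. The \emph{round-robin} schedule is
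$\T^i=\{(k+i/N)\Delta:k=0,1,2,\dots\}$.

\begin{dfn}\label{def:error}
An \emph{algorithm} is any procedure, possibly randomized, that chooses $x(t)$ from
the constants, $\T$, $\X$, $x^*(0)$, and all agents' samples up to time $t$. Its
\emph{tracking error} is
\[
\limsup_{t\to\infty}\ \sup_{(f,\X)}\ \mathbb E\|x(t)-x^*(t)\|,
\]
where the supremum is over instances. The \emph{minimax error} $\E$ is the infimum
of the tracking error over all algorithms. \hfill$\lozenge$
\end{dfn}

The minimax error can be infinite, through a form of aliasing.

\begin{example}
Let $\X=\R^2$ and
\[
Q(t)=\begin{bmatrix}7-3\cos t&-4\\-4&7+3\cos t\end{bmatrix},\qquad
r(t)=-s(t)\,Q(t)\begin{bmatrix}1\\1\end{bmatrix}.
\]
The eigenvalues of $Q(t)$ lie in $[2,12]$, and $x^*(t)=s(t)(1,1)^T$. Let agent~1
sample at even multiples of $\pi$ and agent~2 at odd multiples. They always see the
rows $(4,-4)$ and $(-4,4)$ of $Q$ and zero entries of $r$, whatever the function
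$s$ is. Thus the minimizer can drift arbitrarily far without affecting any sample.
\end{example}

\subsection{Two Measures of a Schedule}

Set
\[
c=\frac{L+\mu}{2},\qquad q=\frac{L-\mu}{L+\mu},
\]
so that $c(1-q)=\mu$ and $c(1+q)=L$. For a compact interval $J\subset\R_+$, let
$\HH(J)$ be the set of curves $h:J\to\R^N$ with $\|h(t)\|\le q$ for all $t$ and
$\Lip(h)\le\nu/c$.

\begin{dfn}\label{def:measures}
Let $|J|\ge\Delta$.
\begin{enumerate}
\item $\rho_J$ is the supremum of $\|u\|$ over those $u\in\R^N$ for which some
$h\in\HH(J)$ satisfies $h_i=u_i$ on $\T^i\cap J$ for all $i$.
\item $\alpha_J$ is the supremum of $\min_{t\in J}v^Tg(t)$ over unit vectors
$v\in\R^N$ and $1$-Lipschitz curves $g:J\to\R^N$ that satisfy $g_i=0$ on
$\T^i\cap J$ for all $i$.
\end{enumerate}
For $W\ge\Delta$, let $\rho(W)=\sup_{|J|=W}\rho_J$ and
$\alpha(W)=\sup_{|J|=W}\alpha_J$. Both are non-increasing in $W$, since a curve can
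be restricted to a subinterval. Their limits as $W\to\infty$ are the \emph{aliasing
index} $\rho$ and the \emph{asynchrony} $\alpha$. \hfill$\lozenge$
\end{dfn}

The asynchrony depends only on the schedule, has units of time, and is zero for
synchronous sampling. The curve $g$ represents a difference between two gradients
that no sample detects, and $v$ represents the direction between the corresponding
minimizers. The index $\rho$ describes the same effect but also accounts for the
values of $\mu$, $L$, and $\nu$.

\section{Asynchronous Update Law}\label{sec:alg}

We modify BCD in two ways. Each agent averages over several stored samples, and it
moves toward the result at a rate measured in elapsed time.

\subsection{Weighting Rules}

If $w=(w_1,\dots,w_N)$ and each $w_i$ is a finitely supported probability
distribution on $\T^i$, then for an $\R^N$-valued curve $h$ we define $w[h]\in\R^N$
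by $w[h]_i=\sum_\theta w_i(\theta)h_i(\theta)$.

\begin{dfn}\label{def:rule}
A \emph{rule with memory $W$} assigns to each $t\ge W$ and $i\in[N]$ a probability
distribution $w_i^t$ on $\T^i\cap[t-W,t]$. The weights are piecewise continuous in
$t$ and are determined by the sampling times up to $t$.
\begin{enumerate}
\item The rule has \emph{gain} $\chi$ if $\|w^t[h]\|\le\chi$ for all $t$ and all
$h\in\HH([t-W,t])$.
\item The rule has \emph{discrepancy} $a$ if there are probability measures $m^t$
on $[t-W,t]$ such that
\begin{equation}\label{eq:disc}
\Big\|w^t[h]-\int h\,dm^t\Big\|\le a\Lip(h)
\quad\text{for all Lipschitz }h:[t-W,t]\to\R^N,
\end{equation}
and such that $t\mapsto\int\phi\,dm^t$ is $2$-Lipschitz for every $1$-Lipschitz
$\phi$. \hfill$\lozenge$
\end{enumerate}
\end{dfn}

By~\eqref{eq:disc}, a rule with discrepancy $a$ has gain
$q+\nu a/c=1-(\mu-\nu a)/c$. The next lemma links the curves of
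Definition~\ref{def:measures}, which obstruct all algorithms, to the weights that
BCD needs.

\begin{lemma}\label{lem:rules}
For every $W\ge\Delta$ there is a rule with memory $3W$ and gain $\rho(W)$, and
there is a rule with memory $3W$ and discrepancy $\alpha(W)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rules}.
\end{proof}

These rules come from finite-dimensional convex programs whose data are the past
sampling times of all agents. There is also a \emph{local rule}, for which an agent
needs only the ages of its own samples. For $W>2\Delta$, it lets $w_i^t(\theta)$ be
the fraction of $[t-W+\Delta,t-\Delta]$ whose nearest point of $\T^i$ is $\theta$.

\begin{lemma}\label{lem:local}
Let $k_W=(W-\Delta)/(W-2\Delta)$. The local rule has discrepancy
$k_W\Delta/\sqrt{12}$. For every $\omega>0$ it has gain $\chi$, where
\[
\chi^2=k_W\,\frac{q^2\omega^2+\big(\nu\Delta/(L+\mu)\big)^2}{\omega\tanh\omega}.
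\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Asynchronous Averaged Block Coordinate Descent}

Define
\[
G(x;t)=x-c^{-1}\nabla f(x;t),\qquad
\Omega_i(x;t)=\Pi_{\X_i}[G_i(x;t)],\qquad
A_i^t(x)=\sum_\theta w_i^t(\theta)\,\Omega_i(x;\theta).
\]
Agent $i$ can evaluate $A_i^t$ from its own samples. It computes at the times in a
locally finite set $\K^i$. At time $k\in\K^i$ it uses a copy $x^i(k)$ of the
decision vector whose $j$th block is $x_j(\tau^i_j(k))$. We use a continuous-time
form of partial asynchrony~\cite{bt}.

\begin{assumption}\label{as:delay}
For some $B>0$, each $\K^i$ meets every closed interval of length $B$ in $\R_+$,
and $(k-B)_+\le\tau^i_j(k)\le k$ for all $i,j\in[N]$ and $k\in\K^i$.
\hfill$\lozenge$
\end{assumption}

No relation between $B$ and $\Delta$ is assumed. Let $k_i(t)$ be agent $i$'s last
computation time up to $t$, and let $\gamma>0$. The update law holds $x$ constant
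until $t_0=W+B$ and then sets
\begin{equation}\label{eq:update}
\dot x_i(t)=\gamma\Big(A_i^{t-B}\big(x^i(k_i(t))\big)-x_i(t)\Big).
\end{equation}
The lag in $A_i^{t-B}$ ensures that all samples used were available at time
$k_i(t)$. Between computations, \eqref{eq:update} is a linear filter applied to
stored vectors and needs no gradients or messages. It has a unique locally
Lipschitz solution, which stays in $\X$ by convexity. Algorithm~\ref{alg}
summarizes the method.

\begin{algorithm}[t]
\caption{Asynchronous Averaged BCD (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\Require $x_i(0)\in\X_i$, a rule with memory $W$, and a rate $\gamma$
\State At each $\theta\in\T^i$, store $\nabla_{x_i}f(\cdot;\theta)$.
\State On receiving a value of $x_j$, write it into the copy $x^i$.
\State At each $k\in\K^i$, set $y_{i,\theta}\gets\Omega_i(x^i(k);\theta)$ for all
$\theta\in\T^i\cap[k-W-B,k]$.
\State For $t\ge W+B$, follow
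$\dot x_i=\gamma\big(\sum_\theta w_i^{t-B}(\theta)\,y_{i,\theta}-x_i\big)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and Optimality of Algorithm~\ref{alg}}\label{sec:conv}

Assumptions~\ref{as:set}--\ref{as:sample} hold throughout this section, and
Assumption~\ref{as:delay} holds whenever Algorithm~\ref{alg} is run.

\subsection{Analyzing the Averaged Map}

Integrating the Hessian along the segment from $y$ to $x$ gives
\begin{align}
\|G(x;t)-G(y;t)\|&\le q\|x-y\|,\label{eq:G1}\\
\big\|[G(x;t)-G(y;t)]-[G(x;s)-G(y;s)]\big\|
&\le(\nu/c)\,|t-s|\,\|x-y\|.\label{eq:G2}
\end{align}
Optimality gives $x_i^*(t)=\Omega_i(x^*(t);t)$. We show that $A^t$ shrinks the
distance to a slowly moving ball near the minimizer.

\begin{lemma}\label{lem:map}
Consider a rule with memory $W$ in either of the following cases.
\begin{enumerate}
\item[(a)] It has gain $\chi<1$. Set $\bar x(t)=x^*(t)$ and
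$R=2\sqrt N\sigma W/(1-\chi)$.
\item[(b)] It has discrepancy $a$, and $\eta\coloneqq\mu-\nu a>0$. Set
$\chi=1-\eta/c$, $\bar x(t)=\int x^*dm^t$, and
\[
R=\frac{\sigma a(L+\nu W)}{\eta}+\sigma W\sqrt{L/\eta}.
\]
\end{enumerate}
Then $\Lip(\bar x)\le2\sigma$, we have $\|\bar x(t)-x^*(s)\|\le\sigma W\le R$ for
$s\in[t-W,t]$, and for all $x$ and $t\ge W$,
\begin{equation}\label{eq:ball}
\|A^t(x)-\bar x(t)\|\le R+\chi\big(\|x-\bar x(t)\|-R\big)_+ .
\end{equation}
\end{lemma}
\begin{proof}
Only~\eqref{eq:ball} is not immediate. Fix $t$ and $x$, and write
$e=\|x-\bar x(t)\|$.

\emph{Case (a).} For $y\ne x$, let $h_i(s)=\|G_i(x;s)-G_i(y;s)\|/\|x-y\|$.
By~\eqref{eq:G1} and~\eqref{eq:G2}, $h\in\HH([t-W,t])$. Projections are
non-expansive, so $\|A^t(x)-A^t(y)\|\le\|w^t[h]\|\,\|x-y\|\le\chi\|x-y\|$. Also,
comparison with $x^*(\theta)$ gives
$\|\Omega_i(x^*(t);\theta)-x_i^*(t)\|\le2\sigma W$ for $\theta\in[t-W,t]$. Hence
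$\|A^t(x)-x^*(t)\|\le\chi e+2\sqrt N\sigma W=R+\chi(e-R)$.

\emph{Case (b).} Let $\hat x_i=\sum_\theta w_i^t(\theta)x_i^*(\theta)$, and let
$b_i$ be a unit vector with
$b_i^T(\hat x_i-\bar x_i(t))=\|\hat x_i-\bar x_i(t)\|$. Applying~\eqref{eq:disc} to
the curve $(b_i^Tx_i^*)_{i\in[N]}$ gives $\|\hat x-\bar x(t)\|\le a\sigma$.

Next let $h_i(s)=\|G_i(x;s)-G_i(x^*(s);s)\|$, so that
$\|A^t(x)-\hat x\|\le\|w^t[h]\|$. On $[t-W,t]$, \eqref{eq:G1} and~\eqref{eq:G2}
give
\[
\|h(s)\|\le q\|x-x^*(s)\|,\qquad \Lip(h)\le(\nu/c)(e+\sigma W)+q\sigma .
\]
The variance of $x^*$ under $m^t$ is at most its mean squared distance from
$x^*(t-W/2)$. Thus $\int\|x-x^*\|^2dm^t\le e^2+\sigma^2W^2/4$.
Using~\eqref{eq:disc} again and $1+q=L/c$, we obtain
\[
\|A^t(x)-\bar x(t)\|\le\Psi(e)\coloneqq
q\sqrt{e^2+\sigma^2W^2/4}+\frac ac\,(\nu e+\nu\sigma W+L\sigma).
\]
The function $\Psi$ is non-decreasing and $\chi$-Lipschitz, so it suffices to show
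$\Psi(R)\le R$. Since $\sqrt{R^2+\sigma^2W^2/4}\le R+\sigma^2W^2/(8R)$ and
$cq\le L/2$,
\[
c\big(R-\Psi(R)\big)\ge\eta R-\sigma a(L+\nu W)-\frac{L\sigma^2W^2}{16R}
\ge\Big(1-\frac1{16}\Big)\sigma W\sqrt{L\eta}\ge0. \qedhere
\]
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:conv}
In either case of Lemma~\ref{lem:map}, let $0<\gamma\le(1-\chi)/(32B\sqrt N)$. Then
for all $t\ge t_0$, Algorithm~\ref{alg} satisfies
\[
\|x(t)-x^*(t)\|\le e^{-\gamma(1-\chi)(t-t_0)/2}\|x(0)-x^*(0)\|
+R+\sigma(W+B)+\frac{32\gamma B\sqrt NR+4\sigma/\gamma}{1-\chi}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The initial error is forgotten exponentially, so Algorithm~\ref{alg} does not need
to know $x^*(0)$. In Definition~\ref{def:error} we may start it at any bounded
distance from $x^*(0)$.

\subsection{Relating Algorithm~\ref{alg} to Arbitrary Algorithms}

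All of our lower bounds use the next lemma.

\begin{lemma}\label{lem:pair}
Let $J=[t_1,t_2]$. Let $Q:J\to\R^{N\times N}$ be symmetric and $\nu$-Lipschitz with
eigenvalues in $[\mu,L]$. Let $z:J\to\R^N$ be Lipschitz and not identically zero,
with $(Q(\theta)z(\theta))_i=0$ for all $i$ and all $\theta\in\T^i\cap J$. If
\[
0<s\le\frac{\sigma}{\Lip(z)+\max_J\|z\|/|J|},
\]
then every algorithm has $\mathbb E\|x(t_2)-x^*(t_2)\|\ge s\|z(t_2)\|$ on some
instance that is an unconstrained QP.
\end{lemma}
\begin{proof}
We may take $n_i=1$, since other coordinates can be given the fixed cost
$\frac\mu2\|\cdot\|^2$. Let $y(t)=s\,z(t)(t-t_1)/|J|$ on $J$, and extend $Q$ and
$y$ to $\R_+$ by their values at the endpoints of $J$. Then $y=0$ on $[0,t_1]$ and
$\Lip(y)\le\sigma$. The objectives
\[
f^\pm(x;t)=\tfrac12x^TQ(t)x\mp\big(Q(t)y(t)\big)^Tx
\]
define instances with minimizers $\pm y(t)$. They have the same $x^*(0)$ and the
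same samples up to $t_2$, so $x(t_2)$ has the same distribution for both. By the
triangle inequality, the two expected errors sum to at least $2\|y(t_2)\|$.
\end{proof}

Our first main result says that averaged BCD tracks whenever any algorithm does.

\begin{theorem}\label{thm:iff}
For every schedule and all $\mu,L,\nu,\sigma$ as in Section~\ref{sec:problem}, the
following are equivalent.
\begin{enumerate}
\item[(i)] Some algorithm has finite tracking error over the instances that are
unconstrained QPs.
\item[(ii)] $\rho<1$.
\item[(iii)] There is a rule for which Algorithm~\ref{alg} has finite tracking
error over all instances, for every $B$ and all sufficiently small $\gamma$
(depending on $B$).
\end{enumerate}
In particular, $\E<\infty$ if and only if $\rho<1$.
\end{theorem}
\begin{proof}
If (ii) holds, then $\rho(W)<1$ for some $W$, and Lemma~\ref{lem:rules} and
Theorem~\ref{thm:conv} give (iii). Clearly (iii) implies (i).

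Suppose that $\rho\ge1$, and let $W\ge\Delta$ and $\epsilon\in(0,1)$. After scaling
down a curve from Definition~\ref{def:measures}, we have an interval $J$ of length
$W$, a unit vector $v$, and $h\in\HH(J)$ with $h_i=(1-\epsilon)v_i$ on
$\T^i\cap J$. For $p\in\R^N$ define the symmetric matrix
\[
H(p)=pv^T+vp^T-(v^Tp)I_N .
\]
The map $H$ is linear and $H(p)v=p$. Write $p=p_1v+p_2v'$ with $v'$ a unit vector
orthogonal to $v$. Then $H(p)$ acts as
$\left[\begin{smallmatrix}p_1&p_2\\p_2&-p_1\end{smallmatrix}\right]$ on the span of
$v$ and $v'$, and as $-p_1$ on its orthogonal complement. Thus $\|H(p)\|=\|p\|$.
It follows that $Q(t)=c\big(I_N-H(h(t))\big)$ is $\nu$-Lipschitz with eigenvalues
in $[\mu,L]$.

Let $z(t)=v-c\epsilon Q(t)^{-1}v$. Then $Qz=c\big((1-\epsilon)v-h\big)$, whose
$i$th entry vanishes on $\T^i\cap J$. Moreover $\|z-v\|\le c\epsilon/\mu$ and
$\Lip(z)\le c\epsilon\nu/\mu^2$. As $\epsilon\to0$ and $W\to\infty$, both the time
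$t_2\ge W$ and the error forced by Lemma~\ref{lem:pair} tend to infinity. Hence (i)
fails.
\end{proof}

\begin{remark}
A compact constraint set does not help when $\rho\ge1$. If $\X=[-D,D]^n$, then the
choice $s=D/\max_J\|z\|$ is eventually allowed in the proof above and keeps both
minimizers feasible. The tracking error on this set is therefore at least $D$.
\end{remark}

Our second main result determines the cost of asynchrony on each schedule.

\begin{theorem}\label{thm:minimax}
Fix a schedule.
\begin{enumerate}
\item[(a)] If $W\ge\Delta$ and $\eta\coloneqq\mu-\nu\alpha(W)>0$, then
\[
\E\le\frac{L\sigma\alpha(W)}{\eta}
+3\sigma W\Big(\frac\mu\eta+\sqrt{\frac L\eta}\,\Big).
\]
The tracking error of Algorithm~\ref{alg} obeys this bound in the limit $B\to0$,
$\gamma\to\infty$, $\gamma B\to0$.
\item[(b)] If $\alpha>0$ and
$\varepsilon\coloneqq32\mu\Delta^2/(L\alpha^2)<1$, then
\[
\E\ge\frac{(1-\varepsilon)L\sigma\alpha}
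{\big((1+\varepsilon)\mu-(1-\varepsilon)\nu\alpha\big)_+},
\]
where division by zero gives $\infty$. This holds already for unconstrained QPs.
\end{enumerate}
Consequently, with $\T,\mu,\nu,\sigma$ fixed,
\[
\lim_{L\to\infty}\frac{\E}{L}=\frac{\sigma\alpha}{\mu-\nu\alpha}
\qquad\text{if }\nu\alpha<\mu,
\]
and $\E=\infty$ for all sufficiently large $L$ if $\nu\alpha>\mu$.
\end{theorem}
\begin{proof}
For (a), use the second rule of Lemma~\ref{lem:rules} in case (b) of
Lemma~\ref{lem:map}. In the stated limit, the ultimate bound in
Theorem~\ref{thm:conv} tends to $R+3\sigma W$, which is the claimed expression. An
algorithm in the sense of Definition~\ref{def:error} can simulate
Algorithm~\ref{alg} with any $B>0$, so the bound applies to $\E$.

For (b), by continuity it suffices to prove the bound with $\alpha$ replaced
everywhere by any $a<\alpha$ close enough to $\alpha$ that $\varepsilon<1$. Let
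$C=\Delta/a$, so that $\varepsilon=32C^2\mu/L$. On arbitrarily long intervals $J$,
Lemma~\ref{lem:normal} in the Appendix gives $v$ and $g$ as in
Definition~\ref{def:measures} with $v^Tg\equiv a$ and $\|g\|\le\Delta$. In
particular $C\ge1$. The curve $b=g/a-v$ is orthogonal to $v$, with $\|b\|\le C$ and
$\Lip(b)\le1/a$. Set
\[
\mu'=(1+\varepsilon)\mu,\quad
\beta=\min\{(1-\varepsilon)\nu a,\ \mu'\},\quad
\Lambda=(1-\varepsilon/2)L,\quad
\zeta=\frac{\mu'-\beta}{\Lambda}.
\]
Then $\beta\le2\mu$ and $0\le\zeta\le4\mu/L=\varepsilon/(8C^2)$. Define
\[
\xi=\mu'-\beta\zeta\|b\|^2,\qquad
Q=\Lambda(I_N-vv^T)+\beta(bv^T+vb^T)+\xi vv^T,\qquad z=v+\zeta b .
\]
We check the hypotheses of Lemma~\ref{lem:pair}.
\begin{itemize}
\item We have $Qz=(\beta+\zeta\Lambda)b+(\xi+\beta\zeta\|b\|^2)v=\mu'g/a$, whose
$i$th entry vanishes on $\T^i\cap J$.
\item We have $\xi-\mu\ge\varepsilon\mu/2$ and $\Lambda-\mu\ge L/4$. Thus
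$(\xi-\mu)(\Lambda-\mu)\ge4\mu^2C^2\ge\beta^2\|b\|^2$, which gives
$Q\succeq\mu I_N$.
\item Since $\xi\le2\mu\le\Lambda$ and $\beta C\le\varepsilon L/16$, we have
$Q\preceq(\Lambda+\beta C)I_N\preceq LI_N$.
\item We have
$\Lip(Q)\le(\beta/a)(1+2\zeta C)\le(1-\varepsilon)(1+\varepsilon)\nu\le\nu$.
\end{itemize}
Also $1\le\|z\|\le2$ and $\Lip(z)\le\zeta/a$. Lemma~\ref{lem:pair} therefore forces
an error of at least $\sigma/(\zeta/a+2/|J|)$ at a time $t_2\ge|J|$. Letting
$|J|\to\infty$ gives $\E\ge\sigma a\Lambda/(\mu'-\beta)$, which implies (b).

For the last statements, divide by $L$ and let $L\to\infty$ in (a) and (b), and
then let $W\to\infty$ in (a). When $\alpha=0$, only (a) is needed.
\end{proof}

\subsection{Critical Sampling Periods}

We now suppose that only the bound $\Delta$ is specified, and we identify the worst
schedule. Arbitrary aperiodic schedules must be considered, including those in
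which some agents sample more often than others.

\begin{theorem}\label{thm:worst}
Every schedule for $N\ge2$ agents satisfies
\begin{equation}\label{eq:worst}
\alpha\le\Delta\sqrt{\frac{1-N^{-2}}{12}},
\end{equation}
with equality for round robin. Consequently, for $\nu>0$ and
$\Delta_N=\sqrt{12}\,N\mu/(\nu\sqrt{N^2-1})$:
\begin{enumerate}
\item[(a)] If $\Delta<\Delta_N$, then for every schedule, every $L$, and every $B$,
Algorithm~\ref{alg} has finite tracking error with a suitable rule and rate.
\item[(b)] If $\Delta>\Delta_N$, then round robin has $\E=\infty$ for all
sufficiently large $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given the first sentence, (a) follows from Lemma~\ref{lem:rules} and
Theorem~\ref{thm:conv}, and (b) follows from Theorem~\ref{thm:minimax}. To prove
the first sentence, rescale time so that $\Delta=1$.

\emph{Step 1: round robin.} Let $\phi$ be $1$-periodic and linear between the
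values $\phi(j/N)=Kj(N-j)$, $j=0,\dots,N$. Set $v_i=N^{-1/2}$ and
$g_i(t)=N^{-1/2}\phi(t-i/N)$, which vanishes on $\T^i$. The slopes of $\phi$ are
$KN(N-1-2j)$ for $0\le j<N$. They sum to zero, and at almost every time the $N$
shifts of $\phi$ occupy each of the $N$ linear pieces once. Hence
\[
v^Tg\equiv\frac{K(N^2-1)}{6},\qquad \|\dot g\|^2=\frac{K^2N^2(N^2-1)}{3}.
\]
Choosing $K$ so that $\|\dot g\|=1$ gives $\alpha\ge\sqrt{(1-N^{-2})/12}$.

\emph{Step 2: reduction to a variance bound.} Take any schedule and $0<a<\alpha$.
By Lemma~\ref{lem:normal}, on arbitrarily long intervals $J\subset[1,\infty)$ there
are $v$ and $g$ as in Definition~\ref{def:measures} with $v^Tg\equiv a$.

If $N=2$, then $g=(0,a/v_2)$ at agent~1's samples and $g=(a/v_1,0)$ at agent~2's.
These points are $a/|v_1v_2|\ge2a$ apart. A sample of agent~2 near the middle of
$J$ is within $1/2$ of a sample of agent~1. Thus $a\le1/4$, which
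proves~\eqref{eq:worst} in this case.

Let $N\ge3$. Below, $O(1)$ denotes a quantity bounded in terms of $N$ alone. Let
$S_i(t)$ be the midpoint of the gap of agent $i$ that contains $t$, minus $t$. This
function has slope $-1$, satisfies $|S_i|\le1/2$, and jumps upward on $\T^i$. Set
\[
p_i=v_i^2,\qquad Y=\sum_ip_iS_i,\qquad
V=\sum_ip_i(S_i-Y)^2=\sum_ip_iS_i^2-Y^2 .
\]
Since $g_i$ vanishes where $S_i$ jumps, $S_ig_i$ is absolutely continuous. It is
also bounded, so $\int_Jg_i=\int_JS_i\dot g_i+O(1)$. Using $v^T\dot g=0$,
$\|\dot g\|\le1$, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
a|J|=\int_J\sum_iv_i(S_i-Y)\dot g_i+O(1)\le\Big(|J|\int_JV\Big)^{1/2}+O(1).
\end{equation}

\emph{Step 3: the variance bound.} The function $Y$ is bounded and has slope $-1$
between jumps. Therefore $12\int_JY^2$ equals the sum of the jumps of $4Y^3$ in
$J$, up to $O(1)$. Treat simultaneous jumps one agent at a time, and split each
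jump of $S_i$ into a part that ends at $S_i=0$ and a part that starts there.

Consider a gap of agent $i$ of length $d\le1$ in the interior of $J$, and write
$p=p_i$. The gap opens with a partial jump of $Y$ from some value $y$ to $y+pd/2$,
and it closes with a partial jump from $y'-pd/2$ to some value $y'$. These two
partial jumps increase $4Y^3$ by
\[
6pd(y^2+y'^2)+3p^2d^2(y-y')+p^3d^3\ \ge\ 3p^2d^2(y-y')+p^3d^3 .
\]
Such gaps account for all but $O(1)$ of the partial jumps. The same gap contributes
$pd^3$ to $12\int_Jp_iS_i^2$. Hence
\[
12\int_JV\le\sum_i\sum_{\text{gaps of }i}
\Big[(p-p^3)d^3-3p^2d^2(y-y')\Big]+O(1).
\]
We use two facts about $y-y'$. First, it telescopes over the gaps of one agent, so
we may add $3p^2(y-y')$ to each bracket at a total cost of $O(1)$. Second, $y$ and
$y'$ are the values of $\sum_{j\ne i}p_jS_j$ at the two ends of the gap. That sum
has slope $-(1-p)$ and only upward jumps, so $y-y'\le(1-p)d$. Each modified bracket
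is therefore
\begin{align*}
(p-p^3)d^3+3p^2(1-d^2)(y-y')
&\le\big[(p-p^3)d^2+3p^2(1-p)(1-d^2)\big]d\\
&\le\varphi(p)\,d,
\end{align*}
where $\varphi(p)=\max\{p-p^3,\,3p^2(1-p)\}$. Thus
$12\int_JV\le|J|\sum_i\varphi(p_i)+O(1)$.

If every $p_i\le1/2$, then $\varphi(p_i)=p_i-p_i^3$, and convexity gives
$\sum_i\varphi(p_i)\le1-N^{-2}$. If, say, $p_1>1/2$, then
$\varphi(p_1)=3p_1^2(1-p_1)\le3p_1/4$ and $\varphi(p_i)\le p_i$ for $i\ne1$. In
that case $\sum_i\varphi(p_i)\le1-p_1/4<7/8<1-N^{-2}$. Substituting
in~\eqref{eq:var} and letting $|J|\to\infty$ gives $12a^2\le1-N^{-2}$.
\end{proof}

Theorem~\ref{thm:worst} fixes $N$ and allows every $L$. The next result fixes $L$
and allows every $N$. In this setting the local rule reaches the threshold.

\begin{theorem}\label{thm:fixedL}
Let $L>\mu$ and $\nu>0$, and define
\[
\Delta^*(L)=\frac{L+\mu}{\nu}
\Big(\max_{\omega>0}\,\big[\omega\tanh\omega-q^2\omega^2\big]\Big)^{1/2}.
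\]
\begin{enumerate}
\item[(a)] If $\Delta<\Delta^*(L)$, then there is a memory $W$ such that, for every
$N$, every schedule, and every $B$, Algorithm~\ref{alg} with the local rule and a
sufficiently small rate has finite tracking error.
\item[(b)] If $\Delta>\Delta^*(L)$, then round robin has $\E=\infty$ for all
sufficiently large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $0<q<1$, the maximum is positive and is attained at some $\omega^*>0$. For
(a), Lemma~\ref{lem:local} with $\omega=\omega^*$ gives a gain below $1$ once $W$
is large, and Theorem~\ref{thm:conv} applies.

For (b), let $\psi$ be $\Delta$-periodic with
$\psi(t)=\cosh(2\omega t/\Delta-\omega)/\cosh\omega$ on $[0,\Delta]$. The means of
$\psi^2$ and $\dot\psi^2$ over a period are
\[
m_0(\omega)=\frac12\Big(\frac{\tanh\omega}{\omega}+\sech^2\omega\Big),\qquad
m_1(\omega)=\frac{2\omega^2}{\Delta^2}
\Big(\frac{\tanh\omega}{\omega}-\sech^2\omega\Big).
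\]
The first-order condition at $\omega^*$ reads $m_0(\omega^*)=q^2$, and it implies
\[
m_1(\omega^*)=\frac4{\Delta^2}\big(\omega^*\tanh\omega^*-q^2(\omega^*)^2\big)
=\Big(\frac{\nu\,\Delta^*(L)}{c\,\Delta}\Big)^2<\frac{\nu^2}{c^2}.
\]
As $m_0$ is strictly decreasing, we can fix $\omega$ slightly above $\omega^*$ with
$m_0<q^2$ and $m_1<\nu^2/c^2$. Let $h_i(t)=N^{-1/2}\psi(t-i\Delta/N)$. Then
$\|h(t)\|^2$ and, almost everywhere, $\|\dot h(t)\|^2$ are Riemann sums of
continuous periodic functions. They converge to $m_0$ and $m_1$ uniformly in $t$.
For large $N$ we thus have $h\in\HH(J)$ for every $J$, while $h_i=N^{-1/2}$ on
$\T^i$. Hence $\rho\ge1$, and Theorem~\ref{thm:iff} gives $\E=\infty$.
\end{proof}

\subsection{Synchronization Corollaries}

Occasional approximate synchronization is enough to control $\alpha$.

\begin{corollary}\label{cor:skew}
Suppose that for some $P$, every interval of length $P$ contains an interval of
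length $\delta$ in which all agents sample. Then $\alpha\le\delta/2$. Equality
holds for two agents that sample with period $\Delta$ and offset
$\delta\le\Delta/2$. For those agents, if $\nu\delta<2\mu$, then
$\E/L\to\sigma\delta/(2\mu-\nu\delta)$ as $L\to\infty$.
\end{corollary}
\begin{proof}
If each $g_i$ vanishes somewhere in $[t,t+\delta]$, then
$g(t)+g(t+\delta)=\int_t^{t+\delta}D(s)\dot g(s)\,ds$, where $D(s)$ is diagonal
with entries $\pm1$. Thus $v^Tg(t)+v^Tg(t+\delta)\le\delta$, so
$\alpha\le\delta/2$. For equality, take $v=(1,1)/\sqrt2$ and let $g$ move back and
forth on the segment of length $\delta$ from $(0,\delta/\sqrt2)$ to
$(\delta/\sqrt2,0)$. The limit follows from Theorem~\ref{thm:minimax}.
\end{proof}

\begin{corollary}\label{cor:detune}
Suppose that agent $i$ samples periodically with period $P_i\le\Delta$, and that
$1/P_1,\dots,1/P_N$ are linearly independent over the rationals. Then $\alpha=0$.
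Hence $\E<\infty$ for all $L$ and $\nu$, and $\E=o(L)$ as $L\to\infty$.
\end{corollary}
\begin{proof}
The agents' phases follow a linear flow on the $N$-torus, and by Kronecker's
theorem all of its forward orbits are dense. By compactness, the flow visits any
neighborhood of the origin with bounded gaps. Thus Corollary~\ref{cor:skew} applies
for every $\delta>0$, and the rest follows from Theorem~\ref{thm:minimax}.
\end{proof}

Detuning the clocks therefore removes the threshold, although the memory required
may be very long.

\section{Numerical Values}\label{sec:num}

Table~\ref{tab} evaluates the formulas in Theorems~\ref{thm:worst}
and~\ref{thm:fixedL}. Both thresholds tend to $\sqrt{12}\,\mu/\nu$. For
$\Delta^*(L)$ this follows from
$\omega\tanh\omega=\omega^2-\omega^4/3+O(\omega^6)$. By Lemma~\ref{lem:local} and
Theorem~\ref{thm:conv}, the condition $\nu\Delta<\sqrt{12}\,\mu$ suffices for the
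local rule with a long enough memory, for all $N$ and $L$. This condition is within
$3\%$ of $\Delta_N$ at $N=5$, and within $3\%$ of $\Delta^*(L)$ at $L/\mu=10$.

\begin{table}[h]
\centering
\caption{Critical sampling periods in units of $\mu/\nu$.}\label{tab}
\begin{tabular}{|c||c|c|c|c|}\hline
$N$&$2$&$3$&$5$&$\to\infty$\\\hline
$\Delta_N$ (all $L$)&$4.00$&$3.67$&$3.54$&$3.46$\\\hline\hline
$L/\mu$&$2$&$3$&$10$&$\to\infty$\\\hline
$\Delta^*(L)$ (all $N$)&$4.50$&$3.87$&$3.54$&$3.46$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Bounded delays in computation and communication can be absorbed by slowing the
update law. Asynchronous block sampling can instead destroy the information needed
to find the minimizer. We determined when this happens on each prescribed schedule
and showed that averaged BCD tracks in all other cases. We also found the limit of
$\E/L$ below the threshold $\nu\alpha=\mu$, and two critical periods.

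Three questions are not settled here. We have no closed form for the critical
period when $N$ and $L$ are both fixed, although Theorem~\ref{thm:iff} decides each
schedule. Algorithm~\ref{alg} is shown to reach the constant in
Theorem~\ref{thm:minimax} only in the limit of short delays. Finally, our lower
bounds let the objective depend on the schedule, so they do not cover random
sampling times that are independent of the objective.

\appendices

\section{A Technical Lemma}

\begin{lemma}\label{lem:normal}
If $0<a<\alpha_J$, then there are a unit vector $v$ and a $1$-Lipschitz
$g:J\to\R^N$ such that $g_i=0$ on $\T^i\cap J$ for all $i$, $v^Tg\equiv a$, and
$\|g\|\le\Delta$.
\end{lemma}
\begin{proof}
Take $v$ and $g$ from Definition~\ref{def:measures} with $v^Tg\ge a$. Replacing all
entries by their absolute values, we may assume that $v\ge0$ and $g\ge0$. Project
$g(t)$ onto the convex set $\{y\ge0:v^Ty=a\}$. By the optimality conditions, the
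projection is $(g(t)-\lambda v)_+$, where $\lambda\ge0$ makes its inner product
with $v$ equal to $a$. The projected curve is $1$-Lipschitz and keeps every zero
entry of $g$. Call it $g$ again.

Each $t\in J$ lies in a closed interval $J'\subseteq J$ of length $\Delta$, and
every $g_i$ vanishes somewhere in $J'$. Thus $g(t)=\int_{J'}D(s)\dot g(s)\,ds$ with
$D(s)$ diagonal and $\|D(s)\|\le1$, which gives $\|g(t)\|\le\Delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

We use the minimax theorem: the minimum and maximum of a bilinear function over two
non-empty compact convex sets in finite dimensions can be exchanged~\cite{sion}.

Fix $J$ with $|J|\ge\Delta$. Let $\Theta_i=\T^i\cap J$ and
$\Theta=\bigcup_i\Theta_i$, which are finite and non-empty. We extend functions on
$\Theta$ to $J$ by linear interpolation, keeping them constant beyond the extreme
points of $\Theta$. This preserves Lipschitz constants and pointwise convex
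constraints.

\emph{Step 1: a convex set.} For $b,\ell\ge0$, let $\mathcal C$ be the set of
$h:\Theta\to\R^N$ with $\|h\|\le b$ and $\Lip(h)\le\ell$. Define the compact set
\[
\mathcal Y=\big\{(v_ih_i)_{i\in[N]}:\ v\ge0,\ \|v\|=1,\ h\in\mathcal C\big\}.
\]
We claim that $\mathcal Y$ is convex. Given $(v,h)$, $(v',h')$, and
$\lambda\in(0,1)$, set
\[
\bar v_i=\big(\lambda v_i^2+(1-\lambda)(v_i')^2\big)^{1/2},\qquad
\bar h_i=\frac{\lambda v_ih_i+(1-\lambda)v_i'h_i'}{\bar v_i},
\]
with $\bar h_i=0$ if $\bar v_i=0$. Then $\|\bar v\|=1$, and $\bar v_i\bar h_i$ is
the required convex combination. The Cauchy--Schwarz inequality gives
$\bar h_i^2\le\lambda h_i^2+(1-\lambda)(h_i')^2$, and it gives the same inequality
for increments between two times. Summing over $i$ shows that
$\bar h\in\mathcal C$.

\emph{Step 2: gain on $J$.} Take $b=q$ and $\ell=\nu/c$, and let each $w_i$ range
over the distributions on $\Theta_i$. The set $\mathcal C$ is invariant under
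changing the sign of any coordinate. Hence
\[
\min_w\max_{h\in\mathcal C}\|w[h]\|
=\min_w\max_{y\in\mathcal Y}\sum_iw[y]_i
=\max_{y\in\mathcal Y}\sum_i\min_{\Theta_i}y_i .
\]
Let $(v,h)$ attain the last maximum and put $u_i=(\min_{\Theta_i}h_i)_+$. The
maximum is at most $v^Tu\le\|u\|$. Clipping each $h_i$ to $[0,u_i]$ keeps $h$ in
$\mathcal C$ and makes $h_i=u_i$ on $\Theta_i$, so $\|u\|\le\rho_J$. Therefore some
$w$ satisfies $\|w[h]\|\le\rho_J$ for all $h\in\HH(J)$.

\emph{Step 3: discrepancy on $J$.} Take $\ell=1$ and $b=|J|$, and let $m$ range
over the distributions on $\Theta$. The bound $b$ is no restriction, because
$\int h\,dm-w[h]$ is unchanged when a constant vector is added to $h$. As in
Step~2,
\[
\min_{w,m}\max_{h\in\mathcal C}\Big\|\int h\,dm-w[h]\Big\|
=\max_{y\in\mathcal Y}\Big[\min_{\Theta}\sum_iy_i-\sum_i\max_{\Theta_i}y_i\Big].
\]
Let $(v,h)$ attain the last maximum and put $g_i=(h_i-\max_{\Theta_i}h_i)_+$. Then
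$g$ is $1$-Lipschitz, $g_i=0$ on $\Theta_i$, and $v^Tg$ is everywhere at least the
value of that maximum. The value is therefore at most $\alpha_J$.

\emph{Step 4: the rules.} Apply Step~2, or Step~3, on each interval
$[jW,(j+1)W]$ to obtain $w^{(j)}$, and in the second case also $m^{(j)}$. For
$t=(j+2+s)W$ with $s\in[0,1]$, set $w^t=(1-s)w^{(j)}+sw^{(j+1)}$, and define $m^t$
in the same way. These are continuous in $t$ and supported in $[t-3W,t]$. By
convexity of the norm they satisfy the bound $\rho(W)$, or the bound $\alpha(W)$.
Finally, if $\phi$ is $1$-Lipschitz, then its integrals against $m^{(j)}$ and
$m^{(j+1)}$ differ by at most $2W$. Thus $t\mapsto\int\phi\,dm^t$ is
$2$-Lipschitz. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $J_0=[t-W+\Delta,t-\Delta]$ and $J_1=[t-W+\Delta/2,t-\Delta/2]$, so that
$k_W=|J_1|/|J_0|$. Split each gap of agent $i$ at its midpoint. The half-gaps that
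meet $J_0$ cover $J_0$ and lie in $J_1$. Each has a length $l\le\Delta/2$ and has
one endpoint in $\T^i$. That endpoint is the nearest sample $\pi_i(s)$ to every
interior point $s$ of the half-gap.

\emph{Discrepancy.} Let $m^t$ be uniform on $J_0$. It translates at unit speed, so
the last condition of Definition~\ref{def:rule} holds. By Fubini's theorem,
\[
w^t[h]_i-\int h_i\,dm^t
=\frac1{|J_0|}\int_{J_0}\int_s^{\pi_i(s)}\dot h_i(u)\,du\,ds
=\frac1{|J_0|}\int_{J_1}K_i(u)\dot h_i(u)\,du .
\]
Here $K_i$ vanishes outside the half-gaps that meet $J_0$, and $|K_i(u)|$ is at
most the distance from $u$ to the midpoint of its gap. A half-gap contributes at
most $l^3/3\le l\Delta^2/12$ to $\int K_i^2$, so
$\int K_i^2\le|J_1|\Delta^2/12$. Applying the Cauchy--Schwarz inequality and
summing over $i$ gives~\eqref{eq:disc} with $a=k_W\Delta/\sqrt{12}$.

\emph{Gain.} Let $k=2\omega/\Delta$. For a Lipschitz function $\phi$ on $[0,l]$,
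\[
\frac{d}{ds}\big[k\tanh(ks)\phi^2\big]
=k^2\phi^2+\dot\phi^2-\big(\dot\phi-k\tanh(ks)\phi\big)^2 .
\]
Integrate this identity and use the fact that $l/\tanh(kl)$ increases with $l$. For
$l\le\Delta/2$ this gives
\[
l\,\phi(l)^2\le\frac{\Delta^2}{4\omega\tanh\omega}
\int_0^l\big(k^2\phi^2+\dot\phi^2\big).
\]
Apply this bound to $h_i$ on each half-gap that meets $J_0$, oriented toward its
sample. Together with Jensen's inequality, it yields
\[
w^t[h]_i^2\le\sum_\theta w_i^t(\theta)h_i(\theta)^2
\le\frac{\Delta^2}{4\omega\tanh\omega}\cdot\frac1{|J_0|}
\int_{J_1}\big(k^2h_i^2+\dot h_i^2\big).
\]
Summing over $i$ and using $\|h\|\le q$, $\|\dot h\|\le\nu/c$, and $2c=L+\mu$
completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

For $t\ge t_0$, write~\eqref{eq:update} as $\dot x=\gamma(y-x)$, and set
$\dot x=0$ before $t_0$. Define
\[
u(t)=\big(\|x(t)-\bar x(t-B)\|-R\big)_+,\qquad
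d(t)=\big\|y(t)-A^{t-B}(x(t))\big\|.
\]
Each block of $x^i(k_i(t))$ is the corresponding block of $x$ at a time in
$[t-2B,t]$. Thus $x(t)-x^i(k_i(t))=\int_{t-2B}^tD(s)\dot x(s)\,ds$, where $D(s)$ is
a coordinate projection. Each $A_i^{t-B}$ is $1$-Lipschitz, and therefore
\begin{equation}\label{eq:d}
d(t)\le\sqrt N\int_{t-2B}^t\|\dot x(s)\|\,ds .
\end{equation}
By~\eqref{eq:ball}, $\|y(t)-\bar x(t-B)\|\le R+\chi u+d$. Let
$\lambda=\gamma(1-\chi)/2$. Since $\Lip(\bar x)\le2\sigma$, almost everywhere
\begin{equation}\label{eq:ode}
\dot u\le-2\lambda u+\gamma d+2\sigma,\qquad
\|\dot x\|\le\gamma(2R+2u+d).
\end{equation}

Let $\epsilon=2\gamma B\sqrt N$. The bound on $\gamma$ gives $\epsilon\le1/16$,
$8\gamma\epsilon\le\lambda$, and $e^{2\lambda B}\le2$. Define
\[
U_\infty=\frac{8\gamma\epsilon R+2\sigma}{\lambda},\qquad
U(t)=U_\infty+u(t_0)e^{-\lambda(t-t_0)},\qquad Z=R+U .
\]
We claim that $u\le U$. If not, then $M\coloneqq\max_{[t_0,T]}u/U>1$ for some $T$.
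Let $V<\infty$ be the essential supremum of $\|\dot x\|/Z$ on $[t_0,T]$. Since
$Z(s)\le2Z(t)$ for $s\in[t-2B,t]$, \eqref{eq:d} gives $\gamma d\le2\epsilon VZ$ on
$[t_0,T]$. The second inequality in~\eqref{eq:ode} then gives
$V\le2\gamma M+2\epsilon V$, so $V\le4\gamma M$ and
$\gamma d\le8\gamma\epsilon M(R+U)$. The first inequality in~\eqref{eq:ode} becomes
\[
\dot u\le-2\lambda u+M\lambda(U+U_\infty).
\]
On the other hand, $\dot U=-2\lambda U+\lambda(U+U_\infty)$. Hence
$e^{2\lambda t}(MU-u)$ is non-decreasing on $[t_0,T]$. It is positive at $t_0$, so
$u<MU$ on all of $[t_0,T]$. This contradicts the definition of $M$ and proves the
claim.

By Lemma~\ref{lem:map}, $\|\bar x(W)-x^*(0)\|\le R$, so
$u(t_0)\le\|x(0)-x^*(0)\|$. The same lemma gives
$\|\bar x(t-B)-x^*(t)\|\le\sigma(W+B)$. Therefore
$\|x(t)-x^*(t)\|\le R+U(t)+\sigma(W+B)$, and substituting
$U_\infty=(32\gamma B\sqrt NR+4\sigma/\gamma)/(1-\chi)$ gives the theorem.
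\hfill$\blacksquare$

\end{document}
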